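# A Trace Bound for the Round-off Error of Reordered Cholesky Decomposition with Unbiased Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osinsky et al. estimated the backward error of the outer-product Cholesky decomposition of an $N\times N$ matrix $A$ by $\sqrt N u\|A\|_F$, where $u$ is the unit round-off. We show that two simple elimination orders replace $\sqrt N\|A\|_F$ by $\operatorname{tr}A$, which is never larger and can be $\sqrt N$ times smaller. For every positive definite $A$, unbiased rounding and small $Nu$, the root-mean-square error over completed runs is $O(u\operatorname{tr}A)$. No higher-order terms are dropped. For arbitrary rounding and small $Nu$, the deterministic order gives $O(\sqrt N u\operatorname{tr}A)$. In the worst case, no order improves either bound by more than a constant. We also give spectral norm bounds, conditions for completion, and a least squares bound for Gram matrices formed by tree summation. In a constant-variance rounding model we find the leading constant of the error for RANDSVD matrices.

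## I. Introduction

A linear detector in a massive MIMO receiver factorizes the Gram matrix of the channel many times. Short floating-point formats make this cheaper, and choosing a format requires knowing how the round-off error grows with the matrix size. Osinsky, Bychkov, Trefilov, Lyashev and Ivanov [1] proposed a probabilistic estimate that is much smaller than the classical bound.

Their estimate charges each elimination step as much as the first. A step is expensive only when the remaining matrix has large columns, and eliminating a large column uses up part of a fixed budget, the trace. We turn this observation into sharp error bounds.

### A. Problem definition

Let $H\in\mathbb C^{M\times N}$ have full column rank and let $Y=HX$. The least squares (LS) detector computes
$$X=A^{-1}H^HY,\qquad A=H^HH.$$
Floating-point Cholesky decomposition returns $\tilde L$ with $\tilde L\tilde L^H=A+\Delta A$. We estimate $\Delta A$ and its effect on $X$. As in [1], the algorithm is the outer-product form, with every rank-one update stored in working precision.

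Throughout, $A$ is Hermitian positive definite and
$$a_i=A_{ii},\quad t=\operatorname{tr}A,\quad d=\max_i a_i,\quad D=\operatorname{diag}(\sqrt{a_i}),\quad B=D^{-1}AD^{-1}.$$
The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $\mathbb E[\,\cdot\,;\Omega]$ for $\mathbb E[\,\cdot\,\mathbf 1_\Omega]$.

### B. Contribution

We study a random pivot rule R and a greedy pivot rule G. The table gives the order of $\|\Delta A\|_F$ on completed runs when $Nu$ is small.

| Rounding | Earlier estimates | Rule R or G (Theorem 2) |
|---|---|---|
| unbiased (root mean square) | $\sqrt N u\Vert A\Vert_F$ [1] | $u\operatorname{tr}A$ |
| arbitrary, including to nearest | $Nu\Vert A\Vert_F$ (argument of [4]) | $\sqrt N u\operatorname{tr}A$ |

The lower right entry holds always for rule G, and with any fixed probability below one for rule R. The gain in both rows is $\sqrt{N/r_{\rm eff}}$, where $r_{\rm eff}=t^2/\|A\|_F^2\in[1,N]$. It is largest when a few eigenvalues dominate and disappears for a flat spectrum. All four entries are attained in actual floating-point arithmetic, the earlier two in the natural order (Proposition 4).

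We also prove the following.

- For a unit diagonal, unbiased rounding and either rule, completed runs have spectral norm error $O(u\sqrt N)$ with high probability, up to logarithms. This removes a factor $\sqrt{\|A\|_2}$ from Tropp's bound for the given order [7].
- With arbitrary rounding, the scaled rule G completes if $\lambda_{\min}(B)>CN^{3/2}u$. Demmel's threshold for the given order is about $N^2u$.
- On the RANDSVD ensemble of [1], no reordering is needed. In a constant-variance model, the first-order mean-square error is $\frac{u^2}{6}(t^2+\|A\|_F^2)$, within a factor $1+8/(N+1)$ (Theorem 4).
- With unbiased rounding, either rule, and tree summation of $H^HH$, the LS estimate of [1] improves by a factor $\sqrt{M/r_{\rm eff}}$ for RANDSVD channels that are not too ill-conditioned (Theorem 3).

## II. Known results

The standard worst-case result is due to Demmel [3]. Put $\gamma=(N+1)u/(1-(N+1)u)$ and assume $0<\gamma<1$.

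**Theorem 1** ([2], Theorems 10.5 and 10.7). *Let $A$ be real. If Cholesky decomposition completes, then $|\Delta A_{ij}|\le\frac{\gamma}{1-\gamma}\sqrt{a_ia_j}$. It completes if $\lambda_{\min}(B)>\frac{N\gamma}{1-\gamma}$.*

Wilkinson [4] bounded each Schur complement by $A$. To first order, this argument gives $\|\Delta A\|_F=O(Nu\|A\|_F)$. His condition for completion is $20N^{3/2}u\operatorname{cond}_2(A)\le1$. Kulkarni, Demmel and Grigori [9] recently extended the backward error bound of Theorem 1 to emulated and mixed-precision arithmetic.

Higham and Mary [5] replaced the factor $N$ in the entrywise bound by about $\sqrt{N\ln N}$, with high probability, for independent zero-mean errors. Connolly, Higham and Mary [6] extended this to stochastic rounding. Sharper estimates for random data appear in [10], [11].

The main theorem of [1] (Theorem 4 there) states that, in the mean-square sense,
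$$\|\Delta A\|_F\lesssim\sqrt N\,\varepsilon\|A\|_F,\qquad \varepsilon=u/\sqrt3. \tag{1}$$
It assumes a RANDSVD channel, replaces the errors by independent Gaussian variables and omits second-order terms. Together with the error of forming $H^HH$, it leads to the estimate
$$\|\Delta X\|_2\lesssim\frac{\sqrt M}{N}\,\varepsilon\|A\|_F\|A^{-1}\|_F,\qquad\|X\|_2=1. \tag{2}$$

The closest later result is Tropp's [7, Theorem 5.2]. He models stochastic rounding of the updates by a matrix martingale. For a unit diagonal he obtains an error of order $u\sqrt{N\|A\|_2}$, up to logarithms. We use the same martingale approach, with one increment per scalar rounding as in the LU analysis of [8]. Our new ingredient is the bound on the variance.

The pivot rules have relatives in low-rank approximation. In exact arithmetic, a pivot sampled from the current diagonal of $S$ lowers the trace by $\|S\|_F^2/\operatorname{tr}S$ on average. This identity, used by Chen, Epperly, Tropp and Webber [12], motivates Proposition 2. Related selection rules are studied in [13], [14].

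*Remark 1.* Errors can also be reduced by changing the algorithm. The inner-product form with tree summation replaces $N$ by $O(\log N)$ in the entrywise bound, and wider accumulators remove it [2]. Our results concern the algorithm of [1] and [7].

## III. Better Schur complement bound

In this section we use only the standard model.

**(A1)** A real operation with exact result $x$ returns $x(1+\delta)$, where $|\delta|\le u\le2^{-8}$. There is no overflow or underflow.

Start with $S_0=A$ and $\mathcal I_0=\{1,\dots,N\}$. Step $k=1,\dots,N$ is as follows.

1. Choose $p=p_k\in\mathcal I_{k-1}$ and set $\mathcal I_k=\mathcal I_{k-1}\setminus\{p\}$. If $S_{k-1}(p,p)\le0$, the run *breaks down*.
2. Set $l_{pk}=\mathrm{fl}\big(\sqrt{S_{k-1}(p,p)}\big)$, and $l_{ik}=\mathrm{fl}\big(S_{k-1}(i,p)/l_{pk}\big)$ for $i\in\mathcal I_k$.
3. Set $S_k(i,j)=\mathrm{fl}\big(S_{k-1}(i,j)-l_{ik}\bar l_{jk}\big)$ for $i,j\in\mathcal I_k$.

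All other entries of $S_k$ and of the column $l_k$ are zero. One entry of each conjugate pair is computed, and diagonals are kept real. Put $L_k=[l_1,\dots,l_k]$. The output $\tilde L=L_N$ is triangular up to a row permutation. The *natural order* is $p_k=k$.

An update $s-x\bar y$ is evaluated from four real products, fused or not. It therefore has at most eight roundings, each applied to a number of modulus at most $2(|s|+|x||y|)$. Each absolute error enters the real or imaginary part of the result with coefficient $\pm1$.

**Definition 1.** *Rule R* chooses $p_k=j\in\mathcal I_{k-1}$ with probability proportional to $a_j$, conditionally on the past. *Rule G* chooses any $p\in\mathcal I_{k-1}$ with
$$\frac{\|S_{k-1}e_p\|_2^2}{a_p}\ge\frac12\max_i\frac{\|S_{k-1}e_i\|_2^2}{a_i}.$$

Rule R looks only at the initial diagonal. Rule G costs $O(N^3)$ extra operations, and the factor $\frac12$ allows inexact column norms.

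Define the accumulated error $E_k$ by
$$A+E_k=L_kL_k^H+S_k, \tag{3}$$
so that $E_0=0$ and $E_N=\Delta A$. The computed $S_k$ need not be semidefinite, so we stop the analysis before any quantity becomes large.

**Definition 2.** Consider the condition
$$|E_k(i,j)|\le\tfrac14\sqrt{a_ia_j}\quad\text{for all } i,j. \tag{4}$$

- A run is *regular* if it completes and (4) holds for all $k$. We call this event $\mathcal R$.
- State $k$ is *good* if (4) holds and $S_k(i,i)>0$ for all $i\in\mathcal I_k$.
- Step $k$ is *safe* if all earlier steps are safe, state $k-1$ is good, and
$$|S_{k-1}(i,p_k)|^2\le2a_i\,S_{k-1}(p_k,p_k)\quad\text{for all } i. \tag{5}$$

Let $\tau$ be the number of safe steps. For $1\le k\le N$, let $\chi_k$ be the indicator that steps $1,\dots,k-1$ are safe and state $k-1$ is good.

The value of $\chi_k$ is known before $p_k$ is chosen. Whether step $k$ is safe is known before its first rounding. In a good state, (3) and the Cauchy–Schwarz inequality give
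$$\sum_{m\le k}|l_{im}|^2+S_k(i,i)\le\tfrac54a_i,\qquad|S_k(i,j)|\le\tfrac52\sqrt{a_ia_j}. \tag{6}$$
In a safe step, (5) and (6) give
$$|l_{ik}|^2\le2.1\,a_i\quad\text{for all } i. \tag{7}$$

**Proposition 1.** *Suppose $E_\tau$ satisfies (4). If the run completes, or if $\|E_\tau\|_2<\lambda_{\min}(A)$, then $\tau=N$ and the run is regular.*

*Proof.* If $\tau=N$, regularity is immediate. Suppose $\tau<N$. We show that step $\tau+1$ is safe, which is a contradiction.

First let $\|E_\tau\|_2<\lambda_{\min}(A)$. By (3), the restriction of $S_\tau$ to $\mathcal I_\tau$ is a Schur complement of the positive definite matrix $A+E_\tau$. Hence state $\tau$ is good. Condition (5) follows from $|S_\tau(i,p)|^2\le S_\tau(i,i)S_\tau(p,p)$ and (6).

Now let the run complete. A diagonal update $s'=\mathrm{fl}(s-|l|^2)$ has error at most $16u(|s|+|l|^2)$, so
$$s'\le s+\tfrac1{16}|s|-\tfrac{15}{16}|l|^2.$$
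A nonpositive diagonal entry would thus stay nonpositive and cause a breakdown. So none occurs, and state $\tau$ is good. Suppose (5) fails for some $i$ in step $\tau+1$. Then $i\ne p$ by (6), and $|l_{i,\tau+1}|^2\ge1.9a_i$. Since $s\le\frac54a_i$, we get $s'<0$, which is impossible. ∎

The next bound controls each column of the Schur complements, summed over all steps. It has no explicit factor $N$.

**Proposition 2.** *Let $v_i=\sum_k\chi_k\|S_{k-1}e_i\|_2^2$. Under rule G, $v_i\le16a_it$. Under either rule,*
$$\mathbb E\exp\Big(\frac{v_i}{16a_it}\Big)\le e,\qquad\mathbb Ev_i\le16a_it. \tag{8}$$

*Proof.* Put $z_{ik}=\chi_k|S_{k-1}(i,p_k)|^2/a_{p_k}$. Let $n$ be the last index with $\chi_n=1$. For $k<n$, line 2 of the algorithm gives
$$|S_{k-1}(i,p_k)|\le(1-u)^{-2}|l_{ik}|\,l_{p_kk}.$$
Apply (6) to state $n-1$. It gives $l_{p_kk}^2\le\frac54a_{p_k}$ for $k<n$, as well as $\sum_{k<n}|l_{ik}|^2\le\frac54a_i$ and $z_{in}\le\frac{25}4a_i$. Thus, for every pivot sequence,
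$$\sum_kz_{ik}\le\Big(\frac{25}{16(1-u)^4}+\frac{25}4\Big)a_i\le8a_i. \tag{9}$$

Under rule G, $\chi_k\|S_{k-1}e_i\|_2^2\le2a_i\sum_jz_{jk}$. Summing over $k$ and using (9) gives $v_i\le16a_it$.

Under rule R, put $x_k=z_{ik}/(8a_i)\in[0,1]$. Its conditional mean just before $p_k$ is drawn is
$$\mu_k=\frac{\chi_k\|S_{k-1}e_i\|_2^2}{8a_i\sum_{j\in\mathcal I_{k-1}}a_j}\ge\frac{\chi_k\|S_{k-1}e_i\|_2^2}{8a_it}.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-x_k}$ is at most $e^{-\mu_k/2}$. Therefore $\mathbb E\exp\sum_k(\mu_k/2-x_k)\le1$. By (9), $\sum_kx_k\le1$, which proves the first bound in (8). The second follows from Jensen's inequality. ∎

## IV. Probabilistic assumptions

By *unbiased rounding* we mean the following.

**(A2)** In addition to (A1), each $\delta$ has mean zero conditionally on the input and on all earlier pivots and roundings.

With $b$ stored mantissa bits, stochastic rounding satisfies (A2) with $u=2^{-b}$ [6]. Rounding to nearest satisfies (A1) with $u=2^{-b-1}$, and for it (A2) is only a model.

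Theorem 4 alone uses a stronger, idealized assumption. It is a version of the variance model in [1].

**(A3)** In addition to (A2), each $\delta$ has conditional variance $\varepsilon^2=u^2/3$. The real and imaginary parts of each update are rounded once. The input $A$ is also rounded once, and this error is included in $\Delta A$.

**Definition 3.** For a fixed positive diagonal $N\times N$ matrix $\Sigma$, a *RANDSVD* matrix is $H=U\Sigma V$. Here $U\in\mathbb C^{M\times N}$ has orthonormal columns, $V$ is unitary, and the two are independent and Haar distributed.

If $y$ is uniform on the unit sphere of $\mathbb C^n$ and $P,P'$ are positive semidefinite, the standard fourth-moment formula gives
$$\mathbb E\,(y^HPy)(y^HP'y)=\frac{\operatorname{tr}P\operatorname{tr}P'+\operatorname{tr}PP'}{n(n+1)}\le\frac{2\operatorname{tr}P\operatorname{tr}P'}{n^2}. \tag{10}$$

We also need the matrix Freedman inequality.

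**Proposition 3** ([15]). *Let $X_r$ be a finite sequence of Hermitian $N\times N$ martingale differences with $\|X_r\|_2\le\rho$. Put $W=\sum_r\mathbb E[X_r^2\mid\text{past}]$. Then, for $\sigma,\Lambda>0$,*
$$\mathbb P\Big(\Big\|\sum_rX_r\Big\|_2\ge\sigma\sqrt{2\Lambda}+\rho\Lambda,\ \ \|W\|_2\le\sigma^2\Big)\le2Ne^{-\Lambda}.$$

From now on, $0<\eta<1$ and $\Lambda=\ln(8N/\eta)$.

## V. Cholesky decomposition error

**Theorem 2.** *Let any positive definite $A\in\mathbb C^{N\times N}$ be factorized with rule R or G.*

*(a) Assume (A2). For every fixed matrix $K$ with $N$ columns,*
$$\mathbb E\big[\|K\Delta A\|_F^2;\mathcal R\big]\le Cu^2\,t\,\|KD\|_F^2.$$
*In particular,*
$$\mathbb E\big[\|\Delta A\|_F^2;\mathcal R\big]\le Cu^2(\operatorname{tr}A)^2. \tag{11}$$
*If $Nu\le1/332$, then $\mathcal R$ is exactly the event that the run completes. In general, the probability of a completed run that is not regular is at most $2N^2e^{-c/(Nu^2)}$.*

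*(b) Assume (A2) and $Nu^2\Lambda\le c$. Put*
$$\beta=Cu\big(\sqrt{dt\Lambda}+d\Lambda\big)\ \text{ for rule G},\qquad\beta=Cu\sqrt{dt}\,\Lambda\ \text{ for rule R}.$$
*With probability at least $1-\eta$, either the run breaks down, or it is regular and $\|\Delta A\|_2\le\beta$. If $\lambda_{\min}(A)>\beta$, the second alternative has probability at least $1-\eta$.*

*(c) Assume only (A1) and $Nu\le1/332$. Put $\beta'=C\sqrt N\,u\operatorname{tr}A$. Under rule G, a completed run has $\|\Delta A\|_F\le\beta'$, and the run completes if $\lambda_{\min}(A)>\beta'$. Under rule R, the same holds with probability at least $1-\eta$ after $\beta'$ is multiplied by $\sqrt{\ln(e/\eta)}$.*

*Proof.* **Decomposition of the error.** By (3),
$$E_k-E_{k-1}=l_kl_k^H+S_k-S_{k-1}.$$
This matrix has three kinds of entries.

- Entry $(p,p)$ is $(2\delta+\delta^2)S_{k-1}(p,p)$. It comes from the square root.
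- Entry $(i,p)$, $i\in\mathcal I_k$, is $\delta'\operatorname{Re}S_{k-1}(i,p)+\mathrm i\,\delta''\operatorname{Im}S_{k-1}(i,p)$. It comes from the division.
- Entry $(i,j)$, $i,j\in\mathcal I_k$, is the error of the update.

Summing over the safe steps gives the exact identity
$$E_\tau=Z+Q,\qquad Z=\sum_r\xi_rT_r. \tag{12}$$
The diagonal matrix $Q$ collects the square roots, and $|Q_{ii}|\le3ua_i$ by (6). The index $r$ runs over all other roundings of the safe steps, in order of execution. The number $\xi_r$ is the relative error of rounding $r$ times a real number known before that rounding. If the rounding belongs to entry $(i,j)$, then $T_r$ is one of
$$e_ie_j^T+e_je_i^T,\qquad\mathrm i\,(e_ie_j^T-e_je_i^T),\qquad e_ie_i^T\ \ (\text{when } i=j).$$
In each case $T_r^2$ is the coordinate projector onto $\{i,j\}$. Safety of a step is known before its roundings. So under (A2) the terms of $Z$ are martingale differences.

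Each entry has at most eight roundings per step. A rounding of entry $(i,j)$ in step $k$ satisfies $|\xi_r|\le\rho_r$, where $\rho_r$ is known in advance and
$$\rho_r\le2u\big(|S_{k-1}(i,j)|+|l_{ik}||l_{jk}|\big)\le10u\sqrt{a_ia_j}. \tag{13}$$
The last inequality uses (6) and (7).

Let $w_i$ be the sum of $\rho_r^2$ over the roundings in row or column $i$. By (6) and (7), $\sum_{k\le\tau}|l_{ik}|^2\le3.35a_i$, and $\|l_k\|_2^2\le2.1t$ for $k\le\tau$. Hence
$$w_i\le64u^2\sum_{k\le\tau}\big(\|S_{k-1}e_i\|_2^2+|l_{ik}|^2\|l_k\|_2^2\big)\le64u^2(v_i+8a_it). \tag{14}$$

**Regularity.** By (13), $|E_\tau(i,j)|\le83Nu\sqrt{a_ia_j}$. So $E_\tau$ satisfies (4) whenever $Nu\le1/332$.

For general $N$, assume (A2). The real and imaginary parts of $Z_{ij}/\sqrt{a_ia_j}$ form $N^2$ martingales. Each has at most $8N$ increments, bounded by $10u$. By the Azuma–Hoeffding inequality, all of them are at most $1/6$ in modulus, except with probability $2N^2e^{-c/(Nu^2)}$. In that case $E_\tau$ satisfies (4), because $\sqrt2/6+3u<1/4$. Proposition 1 now gives both statements about $\mathcal R$ in (a).

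**Part (a).** Martingale differences are orthogonal, and $\|KT_r\|_F^2=\operatorname{tr}(KT_r^2K^H)$. By (14) and (8),
$$\mathbb E\|KZ\|_F^2\le\sum_i\|Ke_i\|_2^2\,\mathbb Ew_i\le1536\,u^2t\,\|KD\|_F^2.$$
Also $\|KQ\|_F^2\le9u^2t\|KD\|_F^2$. On $\mathcal R$, Proposition 1 gives $\tau=N$, so $\Delta A=Z+Q$. This proves the bound with $C=43^2$. Taking $K=I$ gives (11).

**Part (b).** The increments of $Z$ have norm at most $10ud$, and their variance matrix satisfies $W\preceq\operatorname{diag}(w_i)$. Under rule G, Proposition 2 and (14) give $\|W\|_2\le1536u^2dt$.

Under rule R, (8) and Markov's inequality give $v_i\le16a_it\Lambda$ for all $i$, except with probability $Ne^{1-\Lambda}<\eta/2$. In that case $\|W\|_2\le1536u^2dt\Lambda$.

Apply Proposition 3 with these values of $\sigma^2$. Its exceptional probability is $\eta/4$. Since $Nu^2\Lambda\le c$, the probability that $E_\tau$ violates (4) is also at most $\eta/4$. Finally, $\|Q\|_2\le3ud$. So with probability at least $1-\eta$, the matrix $E_\tau$ satisfies (4) and $\|E_\tau\|_2\le\beta$. Both claims follow from Proposition 1.

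**Part (c).** Here $E_\tau$ always satisfies (4). Each entry of $Z$ is a sum of at most $8N$ terms. By Cauchy–Schwarz and (14),
$$\|Z\|_F^2\le8N\sum_iw_i\le512Nu^2\Big(\sum_iv_i+8t^2\Big).$$
Under rule G, $\sum_iv_i\le16t^2$. Under rule R, apply Jensen's inequality with weights $a_i/t$ to (8). This gives $\mathbb E\exp\big(\sum_iv_i/(16t^2)\big)\le e$. Hence $\sum_iv_i\le16t^2\ln(e/\eta)$ with probability at least $1-\eta$.

Since $\|Q\|_F\le3ut$, the stated bounds hold for $\|E_\tau\|_F$. Proposition 1 completes the proof. ∎

Dividing $S_k(i,j)$ by $\sqrt{a_ia_j}$ and $l_{ik}$ by $\sqrt{a_i}$ turns a run on $A$ into a run on $B$ with the same relative errors. So Theorem 2 also applies when the pivots are chosen for $B$, where $t=N$ and $d=1$. Rule R for $B$ is a uniformly random order.

**Corollary 1.** *(i) Under (A2), a uniformly random order gives*
$$\mathbb E\big[\|\Delta A\|_F^2;\mathcal R\big]\le CNu^2\sum_ia_i^2. \tag{15}$$

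*(ii) Under (A2), let the order be uniformly random and $\lambda_{\min}(B)>Cu\sqrt N\Lambda$. With probability at least $1-\eta$, the run completes and $\|D^{-1}\Delta AD^{-1}\|_2\le Cu\sqrt N\Lambda$.*

*(iii) Under (A1), a run with rule G for $B$ completes whenever $\lambda_{\min}(B)>CN^{3/2}u$.*

*Proof.* Put $\Delta B=D^{-1}\Delta AD^{-1}$. Since $2a_ia_j\le a_i^2+a_j^2$ and $\Delta B$ is Hermitian, $\|\Delta A\|_F\le\|D^2\Delta B\|_F$. Part (a) with $K=D^2$ gives (i). Parts (b) and (c) give (ii) and (iii). Their restrictions on $N$ hold automatically for large $C$, because $\lambda_{\min}(B)\le1$. ∎

Thus a uniformly random order removes all off-diagonal entries from the right side of (1). The RANDSVD ensemble already contains this randomness.

**Corollary 2.** *Let $A=H^HH$ with $H$ RANDSVD. Use the natural order and stochastic rounding. Suppose the distribution of an update does not depend on which of two conjugate entries is stored, as when its real and imaginary parts are each rounded once. Then (11) holds, with the expectation also taken over $H$.*

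*Proof.* For an independent uniform permutation matrix $\Pi$, the matrices $A$ and $\Pi^TA\Pi$ have the same distribution. Up to relabeling, a natural-order run on $\Pi^TA\Pi$ is distributed as a run on $A$ in uniformly random order. Now use (15) and the bound $\mathbb Ea_i^2\le2t^2/N^2$ from (10). ∎

## VI. Effect on the LS detector

The factor $\sqrt M$ in (2) comes from forming $H^HH$ by sequential summation, which no pivot rule affects. We therefore form the Gram matrix with a balanced binary tree, an option mentioned in [1]. The tree has $q=1+\lceil\log_2M\rceil$ levels.

Let $\hat A=A+F$ be the computed Gram matrix. Factorize it with rule R or G to get $\tilde L\tilde L^H=\hat A+\Delta\hat A$. As in the derivation of (2), we measure the effect of these two errors only. That is, $H$ is exact and
$$\tilde X=(\tilde L\tilde L^H)^{-1}H^HY$$
is evaluated exactly. Let $\Omega$ be the event that the run is regular and that $\|F\|_2$ and $\|\Delta\hat A\|_2$ are both at most $\lambda_{\min}(A)/4$.

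**Theorem 3.** *Assume (A2) and $qu\le1/4$. Let $X$ be uniform on the unit sphere, independent of $H$ and of the factorization. For every $H$ of full column rank,*
$$\mathbb E\big[\|\tilde X-X\|_2^2;\Omega\big]\le Cq\,u^2\,\frac tN\,\|A^{-1}D\|_F^2. \tag{16}$$
*If $Nu^2\Lambda\le c$ and $\lambda_{\min}(A)\ge Cu\sqrt{qdt}\,\Lambda$, then $\mathbb P(\Omega)\ge1-2\eta$. For RANDSVD $H$, with the expectation also taken over $H$,*
$$\mathbb E\big[\|\tilde X-X\|_2^2;\Omega\big]^{1/2}\le Cu\,\frac{\operatorname{tr}A}{N}\,\|A^{-1}\|_F. \tag{17}$$

*Proof.* Put $G=F+\Delta\hat A$. Then
$$\tilde X-X=-(I+A^{-1}G)^{-1}A^{-1}GX.$$
On $\Omega$, the first factor has norm at most 2. Averaging over $X$ bounds the squared error by $\frac4N\|A^{-1}G\|_F^2$.

If $\|F\|_2\le\lambda_{\min}(A)/4$, then $\lambda_{\min}(\hat A)\ge\frac34\lambda_{\min}(A)$ and $\hat A_{ii}\le\frac54a_i$. Theorem 2(a), applied conditionally with $K=A^{-1}$, gives
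$$\mathbb E\big[\|A^{-1}\Delta\hat A\|_F^2;\Omega\big]\le Cu^2t\|A^{-1}D\|_F^2.$$

To bound $F$, identify a tree node $\nu$ with its set of rows, and put $a_i^\nu=\sum_{m\in\nu}|H_{mi}|^2$. Entry $(i,j)$ has at most six roundings at this node. Since $(1+u)^{q+1}\le2$, each has absolute error at most $2u\sqrt{a_i^\nu a_j^\nu}$. So $F$ is a martingale sum of the same form as $Z$ in (12). Nodes on one level are disjoint. Hence the squared error bounds for entry $(i,j)$ add up to at most
$$24u^2\sum_\nu a_i^\nu a_j^\nu\le24qu^2a_ia_j. \tag{18}$$
The sum over row $i$ is at most $24qu^2a_it$. As in part (a) of Theorem 2,
$$\mathbb E\|A^{-1}F\|_F^2\le24qu^2t\|A^{-1}D\|_F^2,$$
which proves (16).

Proposition 3 gives $\|F\|_2\le Cu\sqrt{qdt}\,\Lambda$ with probability at least $1-\eta$. Together with Theorem 2(b) for $\hat A$, this proves the bound on $\mathbb P(\Omega)$.

Now let $H$ be RANDSVD and condition on $A$. Each column of $H$ has a uniform direction in $\mathbb C^M$. By (10) and Cauchy–Schwarz,
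$$\mathbb E[a_i^\nu a_j^\nu\mid A]\le2(|\nu|/M)^2a_ia_j.$$
A node at depth $s$ has $|\nu|/M\le2^{-s}+1/M$. Therefore $\sum_\nu(|\nu|/M)^2\le2+q/M\le3$. In conditional expectation, the factor $q$ in (18) and (16) can thus be replaced by a constant. Finally, (10) gives
$$\mathbb E\|A^{-1}D\|_F^2=\sum_i\mathbb E\,A_{ii}(A^{-2})_{ii}\le\frac{2t}N\|A^{-1}\|_F^2,$$
and (17) follows. ∎

Up to a constant, the ratio of (2) to (17) is $\sqrt{M/r_{\rm eff}}\ge\sqrt{M/N}$.

## VII. Sharpness results

We first show that the trace describes the error for every spectrum in the constant-variance model.

**Theorem 4.** *Assume (A3). Fix $N$ and the eigenvalues of $A$, and let $u\to0$.*

*(a) For every such $A$ and every pivot rule,*
$$\mathbb E\|\Delta A\|_F^2\ge\frac{\varepsilon^2(\operatorname{tr}A)^2}{1+\ln N}-O(u^3).$$

*(b) For $A=H^HH$ with $H$ RANDSVD, in the natural order,*
$$\mathbb E\|\Delta A\|_F^2=(1+\theta)\,\frac{\varepsilon^2}2\Big((\operatorname{tr}A)^2+\|A\|_F^2\Big)+O(u^3),\qquad0\le\theta\le\frac8{N+1}.$$

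*Proof.* All exact pivots are at least $\lambda_{\min}(A)$. So for small $u$ the run completes, and each computed quantity is within $O(u)$ of its exact value for the same order. This is uniform over orders and eigenvectors. In this proof, $S_k$ denotes the exact Schur complement.

Dropping $\delta^2$ from the square-root errors changes $\Delta A$ by $O(u^2)$. The remaining errors are orthogonal, so
$$\mathbb E\|\Delta A\|_F^2=\varepsilon^2\,\mathbb E\sum_{k=0}^{N-1}\Big(\|S_k\|_F^2+2\|S_ke_{p_{k+1}}\|_2^2+2S_k(p_{k+1},p_{k+1})^2\Big)+O(u^3). \tag{19}$$
The first term accounts for the input and the updates. The other two account for the divisions and square roots.

**Part (a).** Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$. Since $A-S_k$ has rank $k$, the Eckart–Young theorem gives $\|S_k\|_F^2\ge\sum_{j>k}\lambda_j^2$. By Cauchy–Schwarz,
$$\sum_k\|S_k\|_F^2\ge\sum_jj\lambda_j^2\ge\frac{t^2}{\sum_j1/j}\ge\frac{t^2}{1+\ln N}.$$

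**Part (b).** Put $\phi(S)=\frac12\big((\operatorname{tr}S)^2+\|S\|_F^2\big)$ and $f_k=\mathbb E\|S_k\|_F^2$. We claim the exact identity
$$\sum_{k=0}^{N-1}f_k=\phi(A). \tag{20}$$

Regard $S=S_k$ as a matrix of order $N-k$. Conjugating $A$ by a unitary matrix $\operatorname{diag}(I_k,P)$ conjugates $S$ by $P$. So the distribution of $S$ is unitarily invariant. Condition on its eigenvalues $s_i$. In its eigenbasis, the squared moduli of the coordinates of the pivot vector are proportional to independent standard exponential variables $g_i$.

Put $m_j=\sum_is_i^jg_i$ and $\psi=m_2/m_1$. The next Schur complement $S'$ satisfies
$$\operatorname{tr}S'=\operatorname{tr}S-\psi,\qquad\|S'\|_F^2=\|S\|_F^2-2m_3/m_1+\psi^2.$$
Therefore
$$\phi(S)-\phi(S')=\psi\operatorname{tr}S+\frac{m_3}{m_1}-\psi^2=\sum_is_i\,\frac{\partial(g_i\psi)}{\partial g_i}.$$
The function $\psi$ is bounded, and integration by parts gives $\mathbb E\,\partial(g_i\psi)/\partial g_i=\mathbb E\,g_i\psi$. So the conditional mean of the last sum is $\mathbb E\,m_1\psi=\mathbb E\,m_2=\|S\|_F^2$. Thus $f_k=\mathbb E\phi(S_k)-\mathbb E\phi(S_{k+1})$, and summing gives (20).

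It remains to bound the last two terms of (19). By invariance, each column of $S_k$ has mean-square norm $h_k=f_k/(N-k)$. These terms therefore contribute at most $4\sum_kh_k$ to the sum.

In the semidefinite order, $S_{k+1}$ lies between zero and the trailing block of $S_k$. Hence $f_{k+1}\le(N-k-1)h_k$, so $h_k$ is nonincreasing. Chebyshev's sum inequality gives
$$\phi(A)=\sum_k(N-k)h_k\ge\frac{N+1}2\sum_kh_k,$$
which proves the bound on $\theta$. ∎

Rounding the input adds at most $ut$ to the error in (11). So in this model and to first order, rules R and G are within a factor $C\sqrt{1+\ln N}$ of the best rule for each individual matrix.

The last result uses actual binary arithmetic. Let $h=2^{-b-1}$ be the spacing of floating-point numbers in $[\frac12,1]$. Let $\alpha$ be the power of two with $\alpha^2\in\{h/8,h/4\}$, and let $J$ denote an all-ones matrix. For $N=2n$, define
$$A_1=(1-\alpha)I+\alpha J,\qquad A_2=\begin{pmatrix}I_n&\alpha J\\ \alpha J&\frac14I_n+\frac34J\end{pmatrix}.$$
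Both have unit diagonal and trace $N$, and both are positive definite for large $b$.

**Proposition 4.** *Let $N$ be even and sufficiently large, and let $b$ be sufficiently large in terms of $N$.*

*(i) For $A_1$ and every pivot rule, stochastic rounding gives $\mathbb E\|\Delta A\|_F^2\ge cN^2u^2$. Rounding to nearest gives $\|\Delta A\|_F\ge cN^{3/2}u$.*

*(ii) For $A_2$ in the natural order, stochastic rounding gives $\mathbb E\|\Delta A\|_F^2\ge cN^3u^2$. Rounding to nearest gives $\|\Delta A\|_F\ge cN^2u$.*

*Proof.* For large $b$ all steps are safe, so $\Delta A=Z+Q$ as in (12), with $\|Q\|_F\le3u\sqrt N$.

Consider subtracting $\vartheta h$, with $\frac19\le\vartheta\le\frac13$, from a floating-point number in $(\frac12,1]$. Rounding to nearest leaves the number unchanged. Stochastic rounding has variance $\vartheta(1-\vartheta)h^2\ge cu^2$.

(i) As $b\to\infty$, the remaining off-diagonal entries stay at $\alpha(1+o(1))$ and the diagonal entries at $1-o(1)$. So all $N(N-1)/2$ diagonal updates are subtractions of the kind above. Under stochastic rounding, orthogonality gives $\mathbb E\|Z\|_F^2\ge cN^2u^2$, which dominates $Q$ for large $N$. Under rounding to nearest, every pivot equals 1. Hence $\Delta A(p_k,p_k)\ge(k-1)h/9$, and summing squares gives the claim.

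(ii) Each of the first $n$ steps subtracts $\alpha^2$ from all $n^2$ entries of the lower right block. Under stochastic rounding, this gives $\mathbb E\|Z\|_F^2\ge cn^3u^2$. Under rounding to nearest, the block is unchanged, so $\|E_n\|_F=n^2\alpha^2$.

In the latter case the remaining steps factorize $\frac14I+\frac34J$. Its exact Schur complements are $\frac14I+\frac3{4(1+3k)}J$, and their Frobenius norms sum to $O(N^{3/2})$. By (13), for large $b$ these steps add an error of norm $O(N^{3/2}u)$. For large $N$, this is less than half of $\|E_n\|_F$. ∎

Part (i) shows that no pivot rule improves the Frobenius bounds of Theorem 2 by more than a constant in the worst case. Since $\|\Delta A\|_2\ge\|\Delta A\|_F/\sqrt N$, it also gives a root-mean-square spectral error of at least $cu\sqrt N$. Part (ii) shows that the trace bounds fail for general matrices in the natural order.

## VIII. Conclusion

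With unbiased rounding and either pivot rule, the root-mean-square backward error of outer-product Cholesky decomposition over regular runs is $O(u\operatorname{tr}A)$. With arbitrary rounding and small $Nu$, completed greedy runs have error $O(\sqrt Nu\operatorname{tr}A)$. Both bounds hold for every positive definite matrix, and no elimination order improves them by more than a constant in the worst case.

The constants in Theorems 2 and 3 are not optimized, and we report no simulations. For choosing a bitwidth on RANDSVD-like channels, Theorem 4(b) gives a more precise prediction within its model. We do not know the optimal logarithmic factors in the spectral norm bounds.
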